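# On the Cost of Low Rank for Dynamical Isometry in Wide Feedforward Networks with Random Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-rank layers $W=CA$, where $C\in\mathbb R^{N\times\gamma N}$ is a frozen, uniformly random orthonormal frame and $A$ is trainable. In the independent ensembles of Nait Saada and Tanner, each layer adds at least $1-\gamma$ to the variance of the Jacobian spectrum on the $\gamma N$ active directions. We ask how much of this cost survives the best choice of $A$. For one wide layer with isotropic Gaussian input, we show that with high probability every $A$ has variance at least $(1-\gamma)(1-\lambda)^2-o(1)$, where $\lambda$ is the share of the Jacobian's energy carried by its mean, and that this is sharp. A coupling of consecutive layers leaves the edge-of-chaos maps unchanged and gives tanh networks with a small fixed point a *smaller* variance than full-rank orthogonal ones. When each of $L$ layers depends on earlier ones only through the previous column space, we find the least variance over all activations at a prescribed end-to-end $\lambda$, exactly for large $L$; it is of order $(1-\gamma)/L$.

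## 1. Introduction

The edge-of-chaos condition of Poole et al. (2016) fixes the mean of the Jacobian spectrum of a wide random network. Dynamical isometry asks in addition that the spectrum be concentrated (Saxe et al., 2014). At full rank this is achieved by orthogonal weights and a suitable activation (Pennington et al., 2017; 2018; Murray et al., 2021). Nait Saada & Tanner (2023) found that the first property survives at low rank after a rescaling, and that the second does not.

Consider their network of width $N$ and rank $r=\gamma N$, with $\gamma\in(0,1]$ a fixed rational:
$$h^l=C^lz^l,\qquad z^l=A^l\phi(h^{l-1})+b^l,\qquad l=1,\dots,L. \tag{1}$$
The frames $C^0,\dots,C^L\in\mathbb R^{N\times r}$ are independent and uniformly distributed with orthonormal columns, and the weights are $W^l=C^lA^l$. The biases $b^l\sim\mathcal N(0,\sigma_b^2I_r)$ have independent coordinates, as in their derivation of the length map. The input is $h^0=C^0z^0$ with $z^0\sim\mathcal N(0,\gamma^{-1}q^0I_r)$. Throughout, $\phi$ is Lipschitz, $C^1$ outside a discrete set, and not affine.

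The Jacobian on the active directions is
$$J=\frac{\partial z^L}{\partial z^0}=K^L\cdots K^1,\qquad K^l=A^lD^{l-1}C^{l-1},\qquad D^l=\operatorname{diag}\phi'(h^l).$$
Write $\operatorname{tr}=r^{-1}\operatorname{Tr}$ for matrices of either size, and let $\mathbb E_z$ average over the input only. Define
$$V(J)=\frac{\mathbb E_z\operatorname{tr}(J^TJ)^2}{(\mathbb E_z\operatorname{tr}J^TJ)^2}-1,\qquad \lambda(J)=\frac{\|\mathbb E_zJ\|_F^2}{\mathbb E_z\|J\|_F^2}.$$
Thus $V$ is the relative variance of the squared singular values. We call $\lambda$ the *linear share*, since $1-\lambda$ is the relative squared distance from $J$ to the nearest constant matrix.

Let $Z$ be standard normal. At length $q>0$, put
$$a_0=\mathbb E\phi(\sqrt qZ),\quad a=\mathbb E\phi'(\sqrt qZ),\quad \xi=\phi'(\sqrt qZ)-a,\quad s^2=\mathbb E\xi^2>0,$$
together with $\mu_k=\mathbb E\phi'(\sqrt qZ)^{2k}$ and $\rho=\mu_2/\mu_1^2-1$. For independent orthogonal coefficients, at a fixed point $q^*$ of the length map, the formula of Nait Saada & Tanner (2023) reads
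$$V=L(\gamma\rho+1-\gamma). \tag{2}$$
Their normalisation is over all $N$ directions, so they report $V/\gamma$. No activation and no rescaling removes the term $L(1-\gamma)$.

The matrices $A^l$ are, however, the free parameters of the model, and nothing obliges them to be independent of the frames. We ask which part of (2) is forced by the random low-rank frames, and which part is due only to independence.

Jacobian spectra have mostly been computed for independent layers. Collins & Hayase (2023) prove the required freeness for Haar orthogonal weights, Dadoun et al. (2025) allow weak correlations within a layer, and Everett (2026) treats independent Gaussian expansion and contraction matrices. Particular dependent constructions are also known. They include aligned singular vectors in linear networks (Saxe et al., 2014), weight-tied autoencoders (Li & Nguyen, 2019), and ReLU networks which are linear at initialisation (Balduzzi et al., 2017; Burkholz & Dubatovka, 2019). Piecewise linear layers with exactly orthogonal Jacobians are given by Anil et al. (2019) and Massucco et al. (2025), and our extremal examples borrow their folding mechanism. We are not aware of an earlier formula or lower bound for the variance that holds for all coefficient matrices over a random low-rank frame.

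### 1.1 Main contributions

The width tends to infinity first, at fixed $\gamma$ and $L$. Section 2 extends the length and correlation maps to *Markov* initialisations, in which $A^l$ may depend on the column space of $C^{l-1}$.

Section 3.1 treats one layer with Gaussian input. Theorem 3.1 writes its variance as a sum of four nonnegative terms, simultaneously for all $A$ of bounded norm. Theorem 3.2 gives the sharp inequality
$$V\ge(1-\gamma)(1-\lambda)^2-o(1)$$
for all $A\ne0$. Over a random frame of any ratio $\gamma<1$, an isometric layer must therefore be asymptotically linear. This fails at full rank.

Section 3.2 gives an initialisation with exactly the length and correlation maps of Nait Saada & Tanner (2023), in which the term $1-\gamma$ of (2) is multiplied by $1-a^4/\mu_1^2$. For nondecreasing activations its variance is at most twice that of a full-rank orthogonal network, whatever $\gamma$ is.

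Section 3.3 optimises over all activations and Markov initialisations with end-to-end linear share at most $\Lambda$. For $L\ge4\log^2\Lambda$, the infimum of the variance is $(1-\gamma)L(1-\Lambda^{1/L})^2$.

Section 4 shows that ReLU networks of small rank ratio can have both $V$ and $\lambda$ small. The proofs are in Appendix A.

## 2. Network dynamics and data propagation

### 2.1 Markov initialisations

For a frame $C$ and the coefficient matrix $A\in\mathbb R^{r\times N}$ which follows it, set
$$P=CC^T,\quad M=A^TA,\quad w=\operatorname{tr}M,\quad u=\operatorname{tr}MP,\quad \nu=N^{-1}\|A\mathbf 1\|^2.$$
The *overlap* $t=u/w\in[0,1]$ is the fraction of the energy of $A$ that lies in the column space of $C$. The independent ensembles have $w=\sigma_\alpha^2$, $t=\gamma$ and $\nu=\gamma w$ in the limit.

We call an initialisation **Markov** if, for each $l$:

- $A^l$ is a function of $P^{l-1}$ and of fresh independent randomness;
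- the operator norm $\|A^l\|$ is bounded uniformly in $N$;
- $u$, $w$, $\nu$ and, for every $q$, the quantity $Q$ in (6) below converge in probability to constants, with $w>0$.

We use the same letters for the limits.

### 2.2 Length, correlation and gradient maps

Let $(U_1,U_2)$ be centred Gaussian with variances $q$ and correlation $c$. Put $\psi(x)=\phi(x)-a_0-ax$ and $\Psi(c)=\mathbb E\psi(U_1)\psi(U_2)$. Using $q=q^{l-1}$ and the statistics of $A^l$, define
$$\begin{aligned}\mathcal C_l(c)&=a^2uqc+\gamma w\Psi(c)+a_0^2\nu+\gamma\sigma_b^2,\\ \chi_l(c)&=a^2u+\gamma w\operatorname{Cov}(\phi'(U_1),\phi'(U_2)).\end{aligned} \tag{3}$$

**Proposition 2.1.** *Take a Markov initialisation and two inputs independent of it. Suppose that $N^{-1}\|z_1^0\|^2$ and $N^{-1}\|z_2^0\|^2$ tend to $q^0>0$, and that $N^{-1}\langle z_1^0,z_2^0\rangle\to q^0c^0$, in probability. Then the same holds at every layer, with*
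$$q^l=\mathcal C_l(1),\qquad q^lc^l=\mathcal C_l(c^{l-1}).$$
*Moreover, $\operatorname{tr}J(z_1^0)^TJ(z_2^0)\to\prod_l\chi_l(c^{l-1})$ in probability.*

If $t=\gamma$ and $\nu=\gamma w$, then
$$\mathcal C_l(c)=\gamma\big(w\,\mathbb E\phi(U_1)\phi(U_2)+\sigma_b^2\big),\qquad \chi_l(1)=\gamma w\mu_1.$$
These are the maps and the parameter $\chi_\gamma$ of Nait Saada & Tanner (2023). The edge of chaos thus sees the relative position of consecutive subspaces only through the single number $t$.

Applying the proposition to two independent inputs, so that $c^0=0$, gives the limit $\lambda_\infty$ of $\lambda(J)$. By Mehler's formula, $\mathcal C_l$ and $\chi_l$ are power series with nonnegative coefficients. Hence $c^l\ge0$ and
$$\lambda_\infty=\prod_{l=1}^L\frac{\chi_l(c^{l-1})}{\chi_l(1)}\ \ge\ \prod_{l=1}^L\lambda_l,\qquad \lambda_l:=\frac{\chi_l(0)}{\chi_l(1)}=\frac{a^2t}{a^2t+\gamma s^2}. \tag{4}$$

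## 3. Dynamical isometry

### 3.1 The variance of the Jacobian for arbitrary coefficients

Consider one layer $K=ADC$, with $D=\operatorname{diag}\phi'(Cz)$ and $z\sim\mathcal N(0,\gamma^{-1}qI_r)$. Let $m_k=\mathbb E_z\operatorname{tr}(K^TK)^k$. Define
$$S=a^2P+\gamma s^2I,\qquad \chi=\operatorname{tr}ASA^T=a^2u+\gamma s^2w, \tag{5}$$
and let $d_i=M_{ii}$, $f_i=(MP)_{ii}$, $p_i=(PMP)_{ii}$. Set
$$\begin{aligned}Q={}&(1-\gamma)(\gamma s^2w)^2+\operatorname{tr}(ASA^T-\chi I)^2\\&+\frac{2a^2s^2}{r}\sum_{i=1}^N(d_ip_i-f_i^2)+\frac1r\sum_{i=1}^N\operatorname{Var}\big(2af_i\xi+\gamma d_i\xi^2\big).\end{aligned} \tag{6}$$
All four terms are nonnegative. For the third, apply Cauchy–Schwarz to the vectors $Ae_i$ and $APe_i$.

**Theorem 3.1.** *Fix $\gamma$, $q$ and $\phi$. There are $\varepsilon_N\to0$ such that, with probability tending to one over $C$, every $A\in\mathbb R^{r\times N}$ satisfies*
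$$|m_1-\chi|+\big|r^{-1}\|\mathbb E_zK\|_F^2-a^2u\big|\le\varepsilon_N(\operatorname{tr}M^2)^{1/2},$$
$$-\varepsilon_N\operatorname{tr}M^2\le m_2-\chi^2-Q\le\varepsilon_N\|A\|^4.$$

The matrix $A$ may be chosen after seeing $C$, for instance by training. The last three terms of (6) can be made to vanish together. The first is the cost of low rank.

**Theorem 3.2.** *Fix $\gamma$, $q$ and $\phi$. There are $\varepsilon_N\to0$ such that, with probability tending to one over $C$, every $A\neq0$ satisfies*
$$V(K)\ge(1-\gamma)\big(1-\lambda(K)\big)^2-\varepsilon_N. \tag{7}$$
*Conversely, for every $\gamma$, $q$ and $\lambda\in(0,1)$, there is a piecewise linear $\phi$ with one kink for which $A=C^T$ gives $\lambda(K)\to\lambda$ and $V(K)\to(1-\gamma)(1-\lambda)^2$ in probability.*

The randomness of the frame is essential. If $C$ selects $r$ coordinates, $A=C^T$ and $\phi(x)=|x|$, then $V=\lambda=0$.

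For Markov initialisations the layer variances add.

**Proposition 3.3.** *For a Markov initialisation, $V(J)\to V_\infty=\sum_lV_l$ in probability, where $V_l$ is the limit of $Q/\chi^2$ for $A^l$ at $q=q^{l-1}$.*

### 3.2 Low-rank isoclinic weights

The second term of (6) vanishes when $ASA^T$ is a multiple of the identity. To arrange this, let $k=\min(r,N-r)$. Draw uniformly an orthonormal basis $v_1,\dots,v_r$ of $\operatorname{range}P$ and, independently, orthonormal vectors $v_1',\dots,v_k'$ in $\ker P$. Give $A$ the rows $x_jv_j+y_jv_j'$, where $y_j=y$ for $j\le k$, $y_j=0$ for $j>k$, and
$$(a^2+\gamma s^2)x_j^2+\gamma s^2y_j^2=1.$$
Then $ASA^T=I$. We show in Appendix A.5 that varying $y$ produces every overlap $t\in[\gamma,1]$, and a final rescaling produces any $w$.

We call these weights *isoclinic*. For $\gamma\le\frac12$ the rows are simply
$$\sqrt w\,\big(\sqrt t\,v_j+\sqrt{1-t}\,v_j'\big).$$
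In that case all principal angles between the row space of $W^l$ and the previous column space are equal. Each $W^l$, taken alone, has the same law as when its rows are drawn orthonormal and independent of the frames, up to the factor $\sqrt w$. Only the coupling between layers has changed.

Call a layer *balanced* if $N^{-1}\sum_i(d_i-\gamma w)^2\to0$ in probability, that is, if the neurons have outgoing weights of asymptotically equal norm.

**Theorem 3.4.** *A balanced layer of a Markov initialisation, with overlap $t$, satisfies*
$$V_l\ge(1-\gamma)(1-\lambda_l)^2+2(1-t)\lambda_l(1-\lambda_l)+\frac{\gamma\operatorname{Var}(2at\xi+\gamma\xi^2)}{(a^2t+\gamma s^2)^2}. \tag{8}$$
*For each $t\in[\gamma,1]$, isoclinic weights are balanced and attain equality. At $t=\gamma$ they have the same length and correlation maps as independent weights. Started at a fixed point $q^*$, they then give*
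$$V_\infty=L\Big[\gamma\rho+(1-\gamma)\Big(1-\frac{a^4}{\mu_1^2}\Big)\Big]. \tag{9}$$
*If $\phi$ is nondecreasing, (9) is at most $2-\gamma$ times the full-rank orthogonal value $L\rho$.*

**Table 1.** Variance per layer for three initialisations with identical length and correlation maps. The first two rows are from Nait Saada & Tanner (2023). The tanh column omits terms of order $q^{*3}$.

| Coefficients | General $\phi$ | tanh | ReLU |
|---|---|---|---|
| Independent Gaussian | $\gamma\rho+1$ | $1+8\gamma q^{*2}$ | $1+\gamma$ |
| Independent orthogonal | $\gamma\rho+1-\gamma$ | $1-\gamma+8\gamma q^{*2}$ | $1$ |
| Isoclinic, $t=\gamma$ | $\gamma\rho+(1-\gamma)(1-a^4/\mu_1^2)$ | $4(1+\gamma)q^{*2}$ | $(3+\gamma)/4$ |

Isoclinic tanh networks therefore have vanishing variance as $Lq^{*2}\to0$, at every rank ratio. For small $q^*$, lowering the rank lowers the variance, which reverses the trend in (2).

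### 3.3 Low-rank folding weights

At $t=1$ the middle term of (8) vanishes, and so does the last if $(a+\gamma\xi)^2$ is constant. This leads to the two-slope activations
$$\phi'=\frac{\omega-(1-\gamma)a}{\gamma},\qquad \omega:\mathbb R\to\{-1,1\},\qquad a=\mathbb E\,\omega(\sqrt qZ). \tag{10}$$
The remaining cost is quadratic in $1-\lambda_l$, so it pays to spread the nonlinearity over many layers.

**Theorem 3.5.** *Let $\Lambda\in(0,1)$ and $L\ge4\log^2\Lambda$. Over all activations and Markov initialisations with $\lambda_\infty\le\Lambda$,*
$$\inf V_\infty=(1-\gamma)\,L\,\big(1-\Lambda^{1/L}\big)^2. \tag{11}$$
*The infimum is unchanged if the layers must be identically distributed, started at a fixed point of the length map, and have $\chi=1$. As $L\to\infty$, activations with a single kink, depending on $L$, achieve $\lambda_\infty\to\Lambda$ and $LV_\infty\to(1-\gamma)\log^2\Lambda$.*

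The linear share measures nonlinearity at the level of derivatives. The sequence we use to approach (11) at fixed $L$ has rapidly alternating slopes, and its activations are close to affine in value.

## 4. ReLU networks

Standard ReLU networks cannot achieve dynamical isometry (Pennington et al., 2017), and every ReLU entry in Table 1 is at least $3/4$. Theorem 3.1 also covers coefficients which single out some of the neurons, and these do much better.

**Theorem 4.1.** *Let $\phi$ be the ReLU.*

1. *Every Markov initialisation with balanced layers has $V_\infty\ge(1-\gamma)(1-\lambda_\infty)$.*
2. *For $\gamma\le\frac12$ there is a Markov initialisation without biases, with $\chi=1$ and $q^l=q^0$ at every layer, such that*
$$V_\infty\le8\gamma L,\qquad \lambda_\infty\le\frac{\pi}{2\sqrt\gamma\,L}.$$

Both bounds in the second part are small when $\gamma^{-1/2}\ll L\ll\gamma^{-1}$. Each layer of the construction approximately takes the absolute value of $\sqrt\gamma\,r$ preactivations and passes on the remaining directions. By the first part, some asymmetry between the neurons is necessary.

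## 5. Summary and further work

The linear growth of the rank penalty in (2) is not forced by the rank. Coupling consecutive subspaces restores dynamical isometry for tanh networks without moving the edge of chaos. What a random low-rank frame does force is a variance of $(1-\gamma)(1-\lambda)^2$ in a layer of linear share $\lambda$.

These results concern the variance of the spectrum at infinite width. They do not control the extreme singular values, and we have run no training experiments. The one-layer bound covers all coefficient matrices, whereas the bounds in depth assume a Markov initialisation. Whether jointly trained layers can beat (11) by undoing one another's distortion remains open.

## A. Supplementary Material

### A.1 Preliminary lemmas

Put $\eta=N^{-1/2}\log N$, and let $\circ$ denote the entrywise product. The approach of expanding entrywise and bounding the remainder by a fourth trace moment follows El Karoui (2010).

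**Lemma A.1.** *On events of probability tending to one:*

1. $\max_{i,j}|P_{ij}-\gamma\delta_{ij}|\le\eta$;
2. $\|P\circ P-\gamma^2I-\gamma(1-\gamma)N^{-1}\mathbf 1\mathbf 1^T\|=o(1)$;
3. *$\|T\|=o(1)$, where $T_{(ij),(kl)}=P_{ik}P_{il}P_{jk}P_{jl}$ for distinct $i,j,k,l$, and $T_{(ij),(kl)}=0$ otherwise.*

*Proof.* The case $\gamma=1$ is trivial. For a unit vector $v$, concentration on the sphere shows that $\sqrt N(v^TPv-\gamma)$ is sub-Gaussian, uniformly in $N$. By polarisation, so is $\sqrt N(P_{ij}-\gamma\delta_{ij})$. This gives part 1 and uniform bounds on all moments.

A corner of $P$ of fixed size has the law of $(X+X')^{-1/2}X(X+X')^{-1/2}$, where $X$ and $X'$ are independent Wishart matrices with $r$ and $N-r$ degrees of freedom. Subtracting $\gamma I$ replaces the middle factor by $(1-\gamma)X-\gamma X'$, and $(X+X')/N\to I$. By the central limit theorem, the variables $\sqrt NP_{ij}$ for finitely many distinct pairs $i<j$ converge to independent $\mathcal N(0,\gamma(1-\gamma))$ variables. Their joint moments converge too.

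Let $B_{ij}=P_{ij}^2-\gamma(1-\gamma)/N$ for $i\ne j$, and $B_{ii}=0$. Each term of $\mathbb E\operatorname{Tr}B^4$ is $O(N^{-4})$, and only $O(N^3)$ terms have a repeated index. The others share one value, which is $o(N^{-4})$ by the convergence of moments. So $\mathbb E\|B\|^4\to0$, which together with part 1 gives part 2.

Likewise, each term of $\mathbb E\operatorname{Tr}T^4$ is $O(N^{-8})$, and only $O(N^7)$ terms have a repeated index. With eight distinct indices, the sixteen factors are entries of $P$ at distinct unordered pairs, so their common expectation is $o(N^{-8})$. As $T$ is symmetric, part 3 follows. ∎

**Lemma A.2.** *Let $(H_1,\dots,H_b)$ be centred Gaussian with covariance $qI+O(\eta)$ entrywise. Let $F_1,\dots,F_n$ be fixed measurable functions of at most linear growth. If $\{i_1,\dots,i_n\}=\{1,\dots,b\}$, then the joint cumulant of $F_1(H_{i_1}),\dots,F_n(H_{i_n})$ is $O(\eta^{b-1})$. For $b=1$ it is within $O(\eta)$ of its value at variance $q$. Also,*
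$$\operatorname{Cov}(F_1(H_1),F_1(H_2))=q^{-1}\big(\mathbb E\,ZF_1(\sqrt qZ)\big)^2\operatorname{Cov}(H_1,H_2)+O(\eta^2).$$

*Proof.* Differentiating the Gaussian density shows that the cumulant is a smooth function of the covariance near $qI$. It vanishes whenever the graph of nonzero covariances is disconnected, since the variables then split into two independent groups. A connected graph on $b$ vertices has at least $b-1$ edges. Hence the Taylor expansion in the off-diagonal covariances has no term of degree below $b-1$. The last formula is the first-order term of this expansion. ∎

### A.2 Computation of the variance: proof of Theorem 3.1

Fix $C$ as in Lemma A.1. No error bound below depends on $A$ except as displayed.

Put $Y_i=\phi'((Cz)_i)$ and $\Sigma_{ij}=\operatorname{Cov}(Y_i,Y_j)$. The vector $Cz$ has covariance $\gamma^{-1}qP$. By Lemma A.2,
$$\mathbb EY_i=a+O(\eta),\qquad\Sigma_{ii}=s^2+O(\eta),\qquad\Sigma_{ij}=\beta P_{ij}+O(\eta^2)\quad(i\ne j),$$
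with $\beta=\gamma^{-1}(\mathbb EZ\xi)^2\ge0$. Since $N\eta^3\to0$, Lemma A.1 gives, in operator norm,
$$G:=a^2P+\Sigma\circ P=S+\beta\gamma(1-\gamma)N^{-1}\mathbf 1\mathbf 1^T+o(1). \tag{12}$$

We have $m_1=\operatorname{tr}(M\,\mathbb E[DPD])$, with $\mathbb E[DPD]=G+O(\eta)$ and $\mathbb ED=aI+O(\eta)$ in operator norm. As $M$ has rank at most $r$,
$$\operatorname{tr}M\le(\operatorname{tr}M^2)^{1/2},\qquad \|M\|/r\le r^{-1/2}(\operatorname{tr}M^2)^{1/2}.$$
The first assertion of the theorem follows.

For the second assertion, write
$$r\,m_2=\sum_{i,j,k,l}M_{ij}P_{jk}M_{kl}P_{li}\,\mathbb E[Y_iY_jY_kY_l].$$
Let $\simeq$ denote equality up to $o(1)\|M\|_F^2$. Shifting each $Y_i$ to have mean exactly $a$ changes $D$ by $O(\eta)$ in norm, and so changes the sum by $O(\eta)\|M\|_F^2$. After this shift,
$$\begin{aligned}\mathbb E[Y_iY_jY_kY_l]={}&(a^2+\Sigma_{jk})(a^2+\Sigma_{li})+\big[a^2(\Sigma_{ij}+\Sigma_{kl})+\Sigma_{ij}\Sigma_{kl}\big]+a^2(\Sigma_{ik}+\Sigma_{jl})\\&+a(\kappa_{jkl}+\kappa_{ikl}+\kappa_{ijl}+\kappa_{ijk})+\big[\Sigma_{ik}\Sigma_{jl}+\kappa_{ijkl}\big],\end{aligned}$$
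where $\kappa$ denotes joint cumulants of the $Y$'s. We evaluate the five groups in order.

**First group.** It contributes $\operatorname{Tr}MGMG$. By (12),
$$\operatorname{Tr}MGMG\simeq\operatorname{Tr}(ASA^T)^2+R,\qquad0\le R\le O(1)\|M\|^2.$$
Here $R$ collects the terms containing the rank-one matrix in (12). It is nonnegative because that matrix and $S$ are positive semidefinite.

**Second group.** We have $\|\Sigma\circ M-s^2\operatorname{diag}(d)\|_F=O(\eta)\|M\|_F$. The contribution is therefore
$$\simeq2a^2s^2\sum_id_ip_i+s^4d^T(P\circ P)d\simeq2a^2s^2\sum_id_ip_i+\gamma^2s^4\sum_id_i^2+r(1-\gamma)(\gamma s^2w)^2,$$
by part 2 of Lemma A.1.

**Third group.** It contributes
$$2a^2\sum_{i,k}\Sigma_{ik}(MP)_{ik}(MP)_{ki}\simeq2a^2s^2\sum_if_i^2.$$

**Fourth group.** By symmetry it contributes $4a\sum_{l}\sum_{j,k}(PM)_{lj}\,P_{jk}\kappa_{jkl}\,M_{kl}$. Fix $l$ and consider the matrix $(P_{jk}\kappa_{jkl})_{j,k}$. Its $(l,l)$ entry is $\gamma\mathbb E\xi^3+O(\eta)$, and its other diagonal entries are $O(\eta)$. Its off-diagonal entries are $O(\eta^2)$ in row and column $l$, and $O(\eta^3)$ elsewhere. It thus differs from $\gamma\mathbb E\xi^3\,e_le_l^T$ by $O(\eta+\sqrt N\eta^2+N\eta^3)=o(1)$ in norm. By Cauchy–Schwarz in $l$, the contribution is
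$$\simeq4a\gamma\,\mathbb E\xi^3\sum_id_if_i.$$

**Fifth group.** This is a quadratic form in $M$, with a kernel indexed by $(ij)$ and $(kl)$. Split the sum according to the pattern of equalities among $i,j,k,l$. Suppose a pattern has $b$ distinct values, of which $c$ occur in both $\{i,j\}$ and $\{k,l\}$. By Schur's test, a kernel supported on this pattern and bounded by $\tau$ has norm at most $\tau N^{(b-c)/2}$. The pattern is therefore negligible if $\tau=O(\eta^{b-c+1})$.

Consider the kernel $P_{jk}P_{li}\kappa_{ijkl}$ with $b\ge2$. The cumulant is $O(\eta^{b-1})$, and at least $2-c$ of the two entries of $P$ are off-diagonal. All these patterns are negligible.

Consider next the kernel $P_{jk}P_{li}\Sigma_{ik}\Sigma_{jl}$. It has four off-diagonal factors if $c=0$, and $b$ of them if $c\ge1$ and $b\ge2$. So the patterns with $b=2$ or $b=3$ are negligible. For $b=4$ the kernel is $\beta^2T+O(\eta^5)$ entrywise, which is negligible by part 3 of Lemma A.1.

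Only $b=1$ remains, and it contributes $\simeq\gamma^2(\mathbb E\xi^4-2s^4)\sum_id_i^2$.

**Conclusion.** The terms attached to the index $i$ add up to
$$2a^2s^2(d_ip_i+f_i^2)+4a\gamma\,\mathbb E\xi^3\,d_if_i+\gamma^2d_i^2\operatorname{Var}\xi^2. \tag{13}$$
This equals $2a^2s^2(d_ip_i-f_i^2)+\operatorname{Var}(2af_i\xi+\gamma d_i\xi^2)$. Dividing by $r$ gives
$$m_2=\chi^2+Q+R/r+o(1)\operatorname{tr}M^2.$$
Both bounds follow, since $\operatorname{tr}M^2\le\|M\|^2=\|A\|^4$. ∎

### A.3 The sharp lower bound: proof of Theorem 3.2

By (12), $\mathbb E[DPD]$ is positive definite for large $N$. We may therefore scale $A$ so that $m_1=1$. If $m_2\ge2$, then (7) is trivial. Otherwise, since $S\succeq\gamma s^2I$,
$$2>m_2\ge\operatorname{tr}(ASA^T)^2-\varepsilon_N\operatorname{tr}M^2\ge(\gamma^2s^4-\varepsilon_N)\operatorname{tr}M^2.$$
So $\operatorname{tr}M^2$ is bounded by a constant. Theorem 3.1 now gives, uniformly in $A$,
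$$\chi=1+o(1),\qquad\gamma s^2w=1-\lambda(K)+o(1),\qquad V(K)\ge Q-o(1).$$
Keeping only the first term of $Q$ proves (7).

For sharpness, take (10) with $\omega(x)=\operatorname{sign}(x+\theta)$ and $\theta>0$. Then $\mathbb E\phi'=a$, as the notation requires, and $a+\gamma\xi=\pm1$. Hence $2a\xi+\gamma\xi^2=(1-a^2)/\gamma$ is constant. For $A=C^T$ we have $d_i=f_i=p_i$ and $ASA^T=\chi I$, so the last three terms of (6) vanish. Theorem 3.1 gives $V(K)\to(1-\gamma)(1-\lambda)^2$ and
$$\lambda(K)\to\lambda=\frac{\gamma a^2}{1-(1-\gamma)a^2}. \tag{14}$$
As $\theta$ ranges over $(0,\infty)$, both $a$ and $\lambda$ range over $(0,1)$. ∎

### A.4 Recursion formulae: proof of Propositions 2.1 and 3.3

We use the following case of asymptotic freeness (Collins & Śniady, 2006). If $X$ and $Y$ are deterministic $n\times n$ matrices of bounded norm and $O$ is Haar orthogonal, then, with normalised traces and errors tending to zero in probability,
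$$\begin{aligned}\operatorname{tr}XOYO^T&=\operatorname{tr}X\operatorname{tr}Y+o(1),\\ \operatorname{tr}(XOYO^T)^2&=\operatorname{tr}X^2(\operatorname{tr}Y)^2+(\operatorname{tr}X)^2\operatorname{tr}Y^2-(\operatorname{tr}X\operatorname{tr}Y)^2+o(1).\end{aligned} \tag{15}$$
Since this holds for every bounded sequence, it holds uniformly over bounded $X$ and $Y$.

We induct on $l$. Write $(C,A,b)=(C^{l-1},A^l,b^l)$ and $(q,c)=(q^{l-1},c^{l-1})$. For $j=1,2$, let $z_j$ be the signal entering layer $l$, let $J_j$ be the Jacobian of the preceding layers, and let $K_j=AD_jC$ be that of layer $l$. The triple $(C,A,b)$ is independent of $(z_1,z_2,J_1,J_2)$. Its law is unchanged by $C\mapsto CO$ for orthogonal $O$, because $A$ depends on $C$ only through $P$.

**Reduction to Gaussian inputs.** Consider the three statistics
$$N^{-1}\langle z_1^l,z_2^l\rangle,\qquad\operatorname{tr}K_1^TK_2,\qquad\operatorname{tr}(K_1^TK_1)^2.$$
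Lengths are covered by the case $z_1=z_2$. By invariance, we may replace $z_j$ by $Oz_j$, with $O$ Haar and independent of everything else.

Let $(g_1,g_2)$ be an $r\times2$ Gaussian matrix with independent rows, each distributed as $\gamma^{-1/2}(U_1,U_2)$. Both this matrix and $(Oz_1,Oz_2)$ can be written as a uniform $r\times2$ frame times the square root of their Gram matrix. Using the same frame gives a coupling, independent of $(C,A,b)$, in which $N^{-1}\|Oz_j-g_j\|^2\to0$.

For a uniformly random index $i$, the variable $(Cg_j)_i$ converges in law to $\mathcal N(0,q)$, and $(COz_j)_i-(Cg_j)_i\to0$ in probability. Since $\phi'$ is bounded and almost everywhere continuous,
$$N^{-1}\|\phi'(COz_j)-\phi'(Cg_j)\|^2\to0$$
in probability. As $\phi$ is Lipschitz and $\|A\|$ is bounded, replacing $Oz_j$ by $g_j$ changes the three statistics by $o(1)$.

**Concentration.** Condition on $(C,A)$. The quantities $N^{-1/2}\|z_1^l\pm z_2^l\|$ are $O(N^{-1/2})$-Lipschitz functions of the underlying standard Gaussians, so they concentrate by the Poincaré inequality. The same holds for the two traces if $\phi'$ is replaced by a bounded Lipschitz function. Approximating $\phi'$ by such functions in $L^2(\mathcal N(0,q))$, with the same supremum bound, gives concentration in general.

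**Expectations.** Theorem 3.1 gives the mean of the third statistic. For the other two, Lemma A.2 off the diagonal and dominated convergence on the diagonal give
$$\begin{aligned}\mathbb E[D_2PD_1]&=a^2P+\gamma\operatorname{Cov}(\phi'(U_1),\phi'(U_2))I+R_1,\\ \operatorname{Cov}\big(\phi(Cg_1),\phi(Cg_2)\big)&=\gamma^{-1}a^2qc\,P+\Psi(c)I+R_2.\end{aligned}$$
Here we used $\mathbb E\,U_1\phi(U_1)=qa$. The entries of $R_1$ and $R_2$ are uniformly $o(1)$ on the diagonal and $O(\eta^2)$ off it. Their Frobenius norms are thus $o(\sqrt N)$, and $\operatorname{tr}MR_j\to0$. Also, $\mathbb E\phi(Cg_j)=a_0\mathbf 1+O(\eta)$ entrywise. Taking traces against $M$ shows that the first two statistics converge to $\mathcal C_l(c)$ and $\chi_l(c)$.

**Products.** As in Collins & Hayase (2023), now let $O$ be Haar in the subgroup fixing $z_1$ and $z_2$. The substitution $C\mapsto CO$ leaves $z_j^l$ unchanged and turns $K_j$ into $K_jO$. Compressing a bounded matrix to $\{z_1,z_2\}^\perp$ changes the normalised traces in (15) by $O(1/r)$, so (15) applies conditionally.

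Its first line, with $X=K_1^TK_2$ and $Y=J_2J_1^T$, gives the product formula of Proposition 2.1. Its second line, with $X=K_1^TK_1$ and $Y=J_1J_1^T$, shows that relative variances add. All these traces are bounded, so their averages over the inputs converge to the same limits. ∎

### A.5 Isoclinic weights: proof of Theorem 3.4

For a balanced layer, we may replace $d_i$ by $\gamma w$ in (13) at a cost of $o(1)$ in $Q$. The resulting expression is affine in $p_i$ and convex in $f_i$, and both of these have average $\gamma u$ over $i$. By Jensen's inequality, the last two terms of (6) add up to at least
$$\gamma w^2\big[2a^2s^2t(1-t)+\operatorname{Var}(2at\xi+\gamma\xi^2)\big]-o(1).$$
Dropping the second term of (6) and dividing by $\chi^2=w^2(a^2t+\gamma s^2)^2$ gives (8).

For isoclinic weights, the second term of (6) is zero. The law of $(P,M)$ is invariant under simultaneous conjugation by $O(N)$. Hence, for a fixed unit vector $v$ and $X\in\{M,MP,PMP\}$, the difference $v^TXv-N^{-1}\operatorname{Tr}X$ has mean square $O(1/N)$. Taking $v=e_i$ shows that the layer is balanced and that Jensen's inequality is asymptotically an equality. Taking $v=N^{-1/2}\mathbf 1$ gives $\nu=\gamma w$.

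The overlap is continuous in $y$ and equals $1$ at $y=0$. At $y^2=1/(\gamma s^2)$, the first $k$ rows lie in $\ker P$ and are at least as long as the others. There
$$t\le1-k/r=\max(0,2-\gamma^{-1})\le\gamma.$$
So every $t\in[\gamma,1]$ occurs.

At $t=\gamma$, the maps agree with the independent ones by Section 2.2. We also have $\lambda_l=a^2/\mu_1$ and $\operatorname{Var}(2a\xi+\xi^2)=\mu_2-\mu_1^2$, which gives (9).

If $\phi'\ge0$, Hölder's inequality gives $\mu_1^3\le a^2\mu_2$. Hence $\rho\ge\lambda_l^{-1}-1\ge1-\lambda_l$, and so $1-\lambda_l^2\le2\rho$. This proves the last claim. ∎

The same computation recovers (2). For independent orthogonal rows, $w^{-1}APA^T$ is distributed as an $r\times r$ corner of $P$, whose eigenvalues have limiting variance $\gamma^2(1-\gamma)$. The second term of (6) then adds $(1-\gamma)a^4/\mu_1^2$ per layer to (9).

For tanh, the expansion $\phi'(x)=1-x^2+O(x^4)$ gives $s^2=2q^2+O(q^3)$ and $\rho=8q^2+O(q^3)$. For the ReLU, $\rho=1$ and $a^2/\mu_1=\frac12$. These values give Table 1.

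### A.6 Folding weights: proof of Theorem 3.5

**Lower bound.** By (4), (6) and Proposition 3.3,
$$\prod_l\lambda_l\le\Lambda,\qquad V_\infty\ge(1-\gamma)\sum_l(1-\lambda_l)^2.$$
If some $\lambda_l<\frac12$, the sum exceeds $\frac14\ge L^{-1}\log^2\Lambda\ge L(1-\Lambda^{1/L})^2$. Otherwise the numbers $-\log\lambda_l$ lie in $[0,\log2]$, where $x\mapsto(1-e^{-x})^2$ is increasing and convex. Jensen's inequality gives the same bound.

**Construction.** Use isoclinic weights with $t=1$ and the activation (10) at $q=q^0$. Choose the additive constant of $\phi$ so that $a_0=0$, and choose $w$ so that $\chi=1$. The Poincaré inequality gives $\Psi(1)\le qs^2$, and hence $a^2wq+\gamma w\Psi(1)\le q$. Some $\sigma_b^2\ge0$ therefore makes $q$ a fixed point.

Equality in (8) gives $V_\infty=(1-\gamma)L(1-\lambda)^2$, with $\lambda$ as in (14). Since $\Psi(c)\le\Psi(1)$, equation (3) gives $1-c^l\ge\lambda(1-c^{l-1})$. So $c^l\le1-\lambda^L$ for $l\le L$ when $c^0=0$.

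Let $\alpha_k$, $k\ge1$, be the coefficients of $\xi/s$ in the orthonormal Hermite basis, so that $\sum_k\alpha_k^2=1$. By (4) and Mehler's formula,
$$\lambda^L\le\lambda_\infty\le\big(\lambda+(1-\lambda)\vartheta\big)^L,\qquad\vartheta=\sum_{k\ge1}\alpha_k^2(1-\lambda^L)^k. \tag{16}$$

**Fixed depth.** Take $\lambda'\in(0,\Lambda^{1/L})$, and let $a'$ correspond to it under (14). Let $\omega(x)=\omega_0(nx)$, where $\omega_0$ is a periodic $\pm1$-valued step function with average $a'$. As $n\to\infty$, the Riemann–Lebesgue lemma gives $a\to a'$ and $\alpha_k\to0$ for each $k$. Thus $\vartheta\to0$, and
$$\lambda_\infty\to\lambda'^L<\Lambda,\qquad V_\infty\to(1-\gamma)L(1-\lambda')^2.$$
Letting $\lambda'\uparrow\Lambda^{1/L}$ proves (11).

**One kink.** Take $\omega(x)=\operatorname{sign}(x+\theta)$, with $\theta$ chosen so that $\lambda^L=\Lambda$. As $L\to\infty$, the probability $p$ of the event $E=\{\sqrt qZ<-\theta\}$ tends to zero. We have $\xi/s=(p-\mathbf 1_E)/\sqrt{p(1-p)}$. Writing $\mathrm H_k$ for the orthonormal Hermite polynomials, Cauchy–Schwarz gives
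$$\alpha_k^2\le\frac{\mathbb E[\mathbf 1_E\mathrm H_k(Z)^2]}{1-p}\to0.$$
Again $\vartheta\to0$. Since $L(1-\lambda)\to\log(1/\Lambda)$, (16) gives $\lambda_\infty\to\Lambda$, and $LV_\infty\to(1-\gamma)\log^2\Lambda$. ∎

### A.7 ReLU networks: proof of Theorem 4.1

Absorbing a factor $2$ into $A$, we take $\phi(x)=x+|x|$. Then $a=s=1$, $\xi=\pm1$ and $S=P+\gamma I$.

**Part 1.** The last term of (8) equals $4t\lambda_l(1-\lambda_l)$. Hence
$$V_l\ge(1-\gamma)(1-\lambda_l)^2+2(1+t)\lambda_l(1-\lambda_l)\ge(1-\gamma)(1-\lambda_l).$$
Now sum over $l$, and use $\sum_l(1-\lambda_l)\ge1-\prod_l\lambda_l\ge1-\lambda_\infty$.

**Part 2.** Let $k=\lfloor\sqrt\gamma\,r\rfloor$ and define
$$\mathcal X=\{x\in\operatorname{range}P:x_1=\dots=x_k=0\},\qquad\mathcal Y=\operatorname{span}\{(I-P)e_i:i\le k\}.$$
Almost surely, these spaces have dimensions $r-k$ and $k$. As the rows of $A$, take an orthonormal basis of $\mathcal X$ scaled by $(1+\gamma)^{-1/2}$, and one of $\mathcal Y$ scaled by $\gamma^{-1/2}$. Then $ASA^T=I$, so $\chi=1$. The limiting linear share of each layer is
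$$\lambda=u=\frac{1-\sqrt\gamma}{1+\gamma},\qquad\text{so that}\qquad\sqrt\gamma\le1-\lambda\le2\sqrt\gamma.$$

Write $\Pi$ for orthogonal projections. We have $MP=PMP=\Pi_{\mathcal X}/(1+\gamma)$. Thus $f_i=p_i\le P_{ii}\le\gamma+\eta$, these entries vanish for $i\le k$, and $\sum_if_i\le r$. For $i\le k$ we also have $(\Pi_{\mathcal Y})_{ii}=1-P_{ii}$. Therefore
$$\sum_{i>k}d_i=\frac{r-k}{1+\gamma}+\frac1\gamma\sum_{i\le k}P_{ii}\le r(1+o(1)).$$
Equation (6) now gives
$$Q=(1-\gamma)(1-\lambda)^2+\frac2r\sum_{i>k}(d_ip_i+f_i^2)+o(1)\le8\gamma+o(1).$$

The law of $(P,M)$ is invariant under conjugation by $O(k)\times O(N-k)$. As in Appendix A.5, the entries $d_i,f_i,p_i$ with $i>k$ concentrate about their averages, which converge, and $\mathbf 1^TM\mathbf 1=\operatorname{Tr}M+o(N)$. So the initialisation is Markov, with $\nu=\gamma w=1-\lambda$ and $V_\infty\le8\gamma L$.

With $\sigma_b=0$, equation (3) gives $q^l=q^0$ and
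$$c^l=c^{l-1}+(1-\lambda)F(c^{l-1}),\qquad\chi_l(c)=1+(1-\lambda)F'(c),$$
where $F(c)=q^{-1}\mathbb E|U_1U_2|-c$ and $F'(c)=\frac2\pi\arcsin c-1$. The function $F$ is convex and decreases from $2/\pi$ to $0$ on $[0,1]$.

By convexity, $F(c^l)\ge F(c^{l-1})\chi_l(c^{l-1})$. With $c^0=0$, equation (4) then gives $\lambda_\infty\le F(c^L)/F(0)$. By monotonicity, $1\ge c^L\ge L(1-\lambda)F(c^L)$. Hence
$$\lambda_\infty\le\frac{\pi}{2L(1-\lambda)}\le\frac{\pi}{2\sqrt\gamma\,L}.\qquad∎$$
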